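\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{itemsep=0ex,parsep=0.5ex,label={\rm(\alph*)},leftmargin=*,align=left}
\newcommand{\R}{\mathbb R}
\newcommand{\h}{\hfill$\square$}
\newcommand{\tto}{\rightrightarrows}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\iri}{iri}
\DeclareMathOperator{\qri}{qri}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\qi}{qi}
\DeclareMathOperator{\sint}{int}
\newcommand{\ccone}{\overline{\cone}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
{\bf Generalized Relative Interiors of Graphs\\ without Separation}
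\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small{\bf Abstract.} Long, Mordukhovich, and Nam expressed the quasi-relative interior of a quasi-nearly convex graph through the quasi-relative interiors of the domain and the values of the mapping. We prove their theorem directly from the definitions by computing the conic hull of the graph. No linear functionals or separation theorems are involved. The proof works in all real topological vector spaces. One inclusion needs no convexity, and the other needs only convexity of the closure of the graph. The same computation gives the companion results on quasi-interiors, intrinsic relative interiors, and strong quasi-relative interiors.\par}

\section{Introduction}

A pair $(x,y)$ lies in the {\em relative interior} of a finite-dimensional convex graph exactly when $x$ lies in the relative interior of the domain and $y$ lies in the relative interior of the value at $x$. This is a theorem of Rockafellar \cite[Theorem~6.8]{r}. Since relative interiors are often empty in infinite dimensions, its extensions there use larger sets, above all the {\em quasi-relative interior} of Borwein and Lewis \cite{bl}. Cuong, Mordukhovich, and Nam \cite[Theorem~4.3]{cmn} obtained such an extension for convex graphs in locally convex spaces under {\em quasi-regularity} assumptions; see \cite{cmns,z-use} for related convex results. Nam, Thieu, and Yen \cite[Theorem~3.6]{nty} treated nearly convex graphs in finite dimensions.

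Long, Mordukhovich, and Nam \cite{lmn} joined these two directions through the notion of {\em quasi-near convexity}. Their main theorem \cite[Theorem~6.2]{lmn} represents the quasi-relative interior of a quasi-nearly convex graph. Its proof, the only one known to us, follows the dual method of \cite{cmn}. The bipolar and strict separation theorems are used to describe quasi-relative interiors and quasi-interiors by normal cones, and these descriptions are turned into separation criteria. Results of \cite{bl} are used to pass quasi-near convexity from the graph to the domain. The criteria, together with a line segment test for intrinsic relative interior points, are then applied to the graph, the domain, and the values.

We show that all of this preparation can be omitted. The interiors in question are defined by {\em conic hulls}, and these can be compared directly. The cone of the domain is a projection of the cone of the graph, and the cone of the value is a section of it, which gives one inclusion. Under the assumptions of the other inclusion, the closed cone of the graph contains all vertical directions, so it is the cylinder over the closed cone of the domain.

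The tools are elementary and have precedents. That conic hulls commute with linear mappings is used in \cite[Proposition~3.14]{lmn}, and the invariance of a convex cone under any subspace it contains is classical \cite{r}. Z\u alinescu \cite[Proposition~1]{z-three} computed with closed conic hulls to treat quasi-relative interiors of sums of convex sets. The direct argument that a nonempty quasi-interior equals the quasi-relative interior is also known for convex sets; see \cite[Proposition~1.2.7]{z-book} and \cite[formula~(1)]{z-three}. Our contribution is to reduce the graph theorems to such facts, which are verified below where needed.

Section~2 fixes the terminology, and Section~3 computes the cones. Section~4 derives the main theorem and its companions \cite[Theorems~6.3 and~6.5]{lmn}. Section~5 applies the same computation to the results on convex graphs in \cite[Theorems~4.1 and~4.4]{lmn}.

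\section{Preliminaries}

In what follows, $X$ and $Y$ are real topological vector spaces, not necessarily locally convex. A set-valued mapping $F\colon X\tto Y$ has the {\em domain} and {\em graph}
$$
\dom(F):=\{x\in X\mid F(x)\ne\emptyset\},\qquad \gph(F):=\{(x,y)\in X\times Y\mid y\in F(x)\}.
$$
For $\Omega\subset X$, we put $\cone(\Omega):=\{tw\mid t\ge0,\ w\in\Omega\}$ and write $\ccone(\Omega)$ for the closure of this set. If $0\in\Omega$, then $\cone(\Omega)=\bigcup_{t>0}t\Omega$, and $\ccone(\Omega)$ is the smallest closed cone containing $\Omega$. The following notions are those used in \cite{lmn}.

\begin{definition}
A point $x\in\Omega\subset X$ belongs to:
\begin{enumerate}
\item the {\sc intrinsic relative interior} $\iri(\Omega)$ if $\cone(\Omega-x)$ is a subspace;
\item the {\sc strong quasi-relative interior} $\sqri(\Omega)$ if $\cone(\Omega-x)$ is a closed subspace;
\item the {\sc quasi-relative interior} $\qri(\Omega)$ if $\ccone(\Omega-x)$ is a subspace;
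\item the {\sc quasi-interior} $\qi(\Omega)$ if $\ccone(\Omega-x)=X$.
\end{enumerate}
The set $\Omega$ is {\sc quasi-regular} if $\qri(\Omega)=\iri(\Omega)$. It is {\sc quasi-nearly convex} if $C\subset\Omega\subset\overline C$ for some convex set $C$ with $\qri(C)\ne\emptyset$. A set-valued mapping is called convex or quasi-nearly convex when its graph is.
\end{definition}

All we need to know about a quasi-nearly convex set is that its closure $\overline\Omega=\overline C$ is convex.

\section{Conic Hulls of Graphical Sets}

Given $F\colon X\tto Y$ and a point $(x,y)\in\gph(F)$, we always write
$$
G:=\gph(F)-(x,y),\qquad D:=\dom(F)-x,\qquad S:=F(x)-y.
$$
Each of these sets contains the origin. The set $D$ is the projection of $G$ to $X$, and $S$ is the section $\{v\mid(0,v)\in G\}$. The next proposition relates their conic hulls.

\begin{proposition}\label{cones}
Let $F\colon X\tto Y$ be any set-valued mapping, and let $(x,y)\in\gph(F)$.
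\begin{enumerate}
\item The set $\cone(D)$ is the projection of $\cone(G)$ to $X$, and
$$\cone(S)=\{v\in Y\mid(0,v)\in\cone(G)\}.$$
In particular, if $\cone(G)$ is a subspace, then so are $\cone(D)$ and $\cone(S)$.
\item If $\gph(F)$ has convex closure and $\ccone(S)=Y$, then
\begin{equation}\label{cyl}
\ccone(G)=\ccone(D)\times Y.
\end{equation}
\end{enumerate}
\end{proposition}
{\bf Proof.} (a) For each $t>0$, the set $tG$ has projection $tD$ and section $tS$. Take the union over $t>0$.

(b) Convexity gives $s\overline G+t\overline G=(s+t)\overline G$ for $s,t>0$. Hence $\cone(\overline G)$ is closed under addition, and so is its closure $K:=\ccone(\overline G)=\ccone(G)$. The closed cone $K$ contains $\{0\}\times S$ and therefore contains $\{0\}\times\ccone(S)=\{0\}\times Y$. Thus
\begin{equation}\label{sandwich}
G\subset D\times Y=G+(\{0\}\times Y)\subset K.
\end{equation}
Taking closed conic hulls yields $K=\ccone(D\times Y)=\ccone(D)\times Y$. \h

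\section{Quasi-Relative Interiors of Graphs with Convex Closure}

We can now prove the main theorem. Since quasi-nearly convex graphs have convex closure, it contains every assertion of \cite[Theorem~6.2]{lmn}. Local convexity of the spaces and quasi-near convexity of the values are not required.

\begin{theorem}\label{main}
For a set-valued mapping $F\colon X\tto Y$, the following hold:
\begin{enumerate}
\item If $\gph(F)$ is quasi-regular, then
$$
\qri(\gph(F))\subset\{(x,y)\mid x\in\qri(\dom(F)),\ y\in\qri(F(x))\}.
$$
\item If $\gph(F)$ has convex closure and $\qi(F(x))\ne\emptyset$ for all $x\in\dom(F)$, then
$$
\qri(\gph(F))\supset\{(x,y)\mid x\in\qri(\dom(F)),\ y\in\qri(F(x))\}.
$$
\end{enumerate}
In particular, the two sets coincide when $F$ is quasi-nearly convex, $\gph(F)$ is quasi-regular, and $\qi(F(x))\ne\emptyset$ for all $x\in\dom(F)$.
\end{theorem}
{\bf Proof.} (a) Let $(x,y)\in\qri(\gph(F))=\iri(\gph(F))$, so that $\cone(G)$ is a subspace. By Proposition~\ref{cones}(a), the sets $\cone(D)$ and $\cone(S)$ are subspaces, and hence so are their closures. This means that $x\in\qri(\dom(F))$ and $y\in\qri(F(x))$.

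(b) Let $x\in\qri(\dom(F))$ and $y\in\qri(F(x))$, and pick $y_0\in\qi(F(x))$. The closed subspace $\ccone(S)$ contains $S-S\supset F(x)-y_0$, so it contains $\ccone(F(x)-y_0)=Y$. Proposition~\ref{cones}(b) gives $\ccone(G)=\ccone(D)\times Y$, which is a subspace because $\ccone(D)$ is. Thus $(x,y)\in\qri(\gph(F))$. \h

\begin{remark}
The proof of (a) in \cite{lmn} uses the test \cite[Proposition~3.12]{lmn}, by which $x\in\iri(\Omega)$ whenever $x\in\Omega$ and each $w\in\Omega$ admits $w'\in\Omega$ and $t\in(0,1)$ with $x=(1-t)w+tw'$. Without convexity, this condition shows only that $\cone(\Omega-x)$ is symmetric. For instance, it holds at the origin for the union of the two coordinate axes in $\R^2$. Proposition~\ref{cones}(a) avoids this difficulty for the possibly nonconvex set $F(x)$.
\end{remark}

Neither quasi-regularity in (a) nor the quasi-interior assumption in (b) can be dropped, even for convex mappings.

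\begin{example}
Let $\varphi$ be a discontinuous linear functional on a normed space $X$, and let $Y=\R$. Every level set of $\varphi$ is dense in $X$.

(a) The mapping $F(x):=[\varphi(x),\infty)$ has a dense convex graph, so $\qri(\gph(F))=\gph(F)$. This set contains $(0,0)$, although $0\notin\qri(F(0))$.

(b) Let $F(x):=\{\varphi(x)\}$ if $\varphi(x)\ge0$, and $F(x):=\emptyset$ otherwise. At a point of the graph with $\varphi(x)>0$, the set $\cone(G)$ is the graph of $\varphi$, a subspace. At a point with $\varphi(x)=0$, we have $\ccone(G)=X\times[0,\infty)$. Hence $\gph(F)$ is convex and quasi-regular, and its quasi-relative interior is nonempty but omits $(0,0)$. However, $0\in\qri(F(0))$, and $0\in\qri(\dom(F))$ since the domain is dense.
\end{example}

Formula \eqref{cyl} also yields \cite[Theorems~6.5 and~6.3]{lmn}, again under weaker assumptions.

\begin{theorem}
Suppose that the graph of $F\colon X\tto Y$ has convex closure. Then
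\begin{align}
\qi(\gph(F))&\supset\{(x,y)\mid x\in\qi(\dom(F)),\ y\in\qi(F(x))\},\label{qi}\\
\qri(\gph(F))&\supset\{(x,y)\mid x\in\qri(\dom(F)),\ y\in\sint(F(x))\}.\label{int}
\end{align}
Equality holds in \eqref{int} if $\gph(F)$ is quasi-regular and $F(x)$ is convex with nonempty interior for all $x\in\dom(F)$.
\end{theorem}
{\bf Proof.} At a point of either right-hand side we have $\ccone(S)=Y$, so both inclusions follow from \eqref{cyl}.

Under the additional assumptions, let $(x,y)\in\qri(\gph(F))=\iri(\gph(F))$. By Proposition~\ref{cones}(a), we have $x\in\qri(\dom(F))$, and $\cone(S)$ is a subspace. Pick $v\in\sint(S)$ and then $t>0$ with $-tv\in S$. The open set
$$\frac{t}{1+t}\sint(S)+\frac{1}{1+t}(-tv)$$
contains the origin and lies in $S$ by convexity. Hence $y\in\sint(F(x))$. \h

\section{Intrinsic and Strong Quasi-Relative Interiors of Convex Graphs}

When $F$ is convex, $\cone(G)$ itself is closed under addition, and no closures are needed. We first recover \cite[Theorem~4.1]{lmn}. The step from the domain back to the value is taken from the proofs of that result and of \cite[Theorem~4.1]{cmn}. Carrying it out in the cone removes the coefficients and the case distinctions.

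\begin{theorem}
Every set-valued mapping $F\colon X\tto Y$ satisfies
$$
\iri(\gph(F))\subset\{(x,y)\mid x\in\iri(\dom(F)),\ y\in\iri(F(x))\},
$$
with equality if $F$ is convex.
\end{theorem}
{\bf Proof.} The inclusion is the last assertion of Proposition~\ref{cones}(a). For the converse, let $F$ be convex, let $\cone(D)$ and $\cone(S)$ be subspaces, and take $(u,v)\in K:=\cone(G)$. Since the projection of $K$ is a subspace, $(-u,w)\in K$ for some $w\in Y$. Adding gives $(0,v+w)\in K$. Since the section of $K$ is a subspace, $(0,-v-w)\in K$ as well. Therefore
$$-(u,v)=(-u,w)+(0,-v-w)\in K,$$
and the convex cone $K$ is a subspace. \h

Our last result is \cite[Theorem~4.4]{lmn}.

\begin{theorem}
If $F\colon X\tto Y$ is convex and $\sint(F(x))\ne\emptyset$ for all $x\in\dom(F)$, then
$$
\sqri(\gph(F))=\{(x,y)\mid x\in\sqri(\dom(F)),\ y\in\sqri(F(x))\}.
$$
\end{theorem}
{\bf Proof.} Let $(x,y)$ belong to either side. Then $\cone(S)$ is a subspace, by Proposition~\ref{cones}(a) or by definition. It has nonempty interior and so equals $Y$; in particular, $y\in\sqri(F(x))$. The convex cone $K:=\cone(G)$ thus contains $\{0\}\times Y$ and satisfies \eqref{sandwich}. Taking conic hulls gives $\cone(G)=\cone(D)\times Y$, which is a closed subspace exactly when $\cone(D)$ is. Hence $(x,y)$ belongs to both sides. \h

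\begin{thebibliography}{9}
\small
\bibitem{bl} J.~M. Borwein and A.~S. Lewis, Partially finite convex programming, Part I: Quasi relative interiors and duality theory, {\em Math. Program.} {\bf 57} (1992), 15--48.

\bibitem{cmn} D.~V. Cuong, B.~S. Mordukhovich, and N.~M. Nam, Quasi-relative interiors for graphs of convex set-valued mappings, arXiv:1812.00604.

\bibitem{cmns} D.~V. Cuong, B.~S. Mordukhovich, N.~M. Nam, and G. Sandine, Fenchel--Rockafellar theorem in infinite dimensions via generalized relative interiors, arXiv:2104.13510.

\bibitem{lmn} V.~S.~T. Long, B.~S. Mordukhovich, and N.~M. Nam, Generalized relative interiors and generalized convexity in infinite dimensions, arXiv:2307.15869.

\bibitem{nty} N.~M. Nam, N.~N. Thieu, and N.~D. Yen, Near convexity and generalized differentiation, arXiv:2302.08986.

\bibitem{r} R.~T. Rockafellar, {\em Convex Analysis}, Princeton University Press, Princeton, NJ, 1970.

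\bibitem{z-book} C. Z\u alinescu, {\em Convex Analysis in General Vector Spaces}, World Scientific, Singapore, 2002.

\bibitem{z-use} C. Z\u alinescu, On the use of the quasi-relative interior in optimization, {\em Optimization} {\bf 64} (2015), 1795--1823.

\bibitem{z-three} C. Z\u alinescu, On three open problems related to quasi relative interior, {\em J. Convex Anal.} {\bf 22} (2015), 641--645; arXiv:1406.2533.
\end{thebibliography}
\end{document}
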